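# A Reflection Proof of the Block Diagonal Property in Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lu, Feng, Lin, Mei and Yan proved that an objective satisfying their Enforced Block Diagonal (EBD) conditions has block diagonal minimizers on data from independent subspaces, and that each block solves the same problem on its own subspace. We give a simpler proof, based on symmetry. Independence allows a linear map to negate some of the subspaces and fix the others. A one-line matrix identity then shows that the constraint survives a sign change of the corresponding off-diagonal blocks. This replaces the column-by-column analysis of the earlier proof, and the EBD conditions never have to be extended from two blocks to many. We also make explicit two hypotheses that the original proof uses without stating, and show that the theorem is false without them.

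## 1 INTRODUCTION

Subspace clustering asks which points of a dataset lie in a common low-dimensional subspace. A popular approach writes each point as a linear combination of the data and clusters the graph formed by the coefficients. Its basic justification is the main theorem of [1] (Theorem 3 there): for independent subspaces and a large class of objectives, the optimal coefficients never join two different subspaces. This note derives that theorem from a symmetry of the constraint.

**Notations.** Matrices are written in bold capitals, and $\mathbf A\oplus\mathbf B$ is the block diagonal matrix with blocks $\mathbf A$ and $\mathbf B$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_0$ for the number of nonzero entries. The $\mathbf e_i$ are the standard basis vectors, and $\mathbf 1$ is the vector of ones.

### 1.1 Related Work

Let $\mathbf X=[\mathbf X_1,\dots,\mathbf X_k]\in\mathbb R^{D\times n}$, where the $n_i$ columns of $\mathbf X_i$ are nonzero and lie in a subspace $\mathcal S_i$. The subspaces are *independent* if $\dim\sum_i\mathcal S_i=\sum_i\dim\mathcal S_i$. The model under study is

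$$\min_{\mathbf Z}\ f(\mathbf Z,\mathbf X),\quad\text{s.t. }\mathbf X=\mathbf X\mathbf Z,\ \mathbf Z\in\Omega. \tag{1}$$

A solution has the *block diagonal property* if it equals $\mathbf Z_1\oplus\cdots\oplus\mathbf Z_k$ with $\mathbf Z_i\in\mathbb R^{n_i\times n_i}$.

For independent subspaces, this property was obtained for the shape interaction matrix in [3], for the $\ell_1$-norm in [4], and for the nuclear norm in [5], [6]. Unitarily invariant norms are treated in [7]. The EBD conditions were introduced in [2] and generalized in [1], and the resulting theorem is applied to affine subspaces in [8].

The simplest earlier proof of the general theorem that we know is the one shared by [2, Theorem 2] and [1, Theorems 1 and 3], which follows the argument of [5]. It separates a solution into its $k$ diagonal blocks and a remainder. It then shows, one column at a time, that the contribution of the remainder lies both in some $\mathcal S_l$ and in the sum of the other subspaces, and so vanishes. Finally it compares objective values.

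We keep that final comparison and change how independence is used. Our tools are classical. A block diagonal part is an average of conjugates by sign matrices [9]. A unique minimizer inherits the symmetries of its problem, and symmetry is a standard source of block structure in semidefinite programming [10], [11]. We have not seen these tools used to prove the EBD theorem.

### 1.2 Contributions

1. We prove the theorem of [1], including the optimality of the blocks, from a single reflection identity. The proof uses no cited result and no induction.
2. We show that the uniqueness case of the theorem is false as printed, and that block optimality needs a closure property of $\Omega$. In both places we assume only what the proof in [1] already uses.

## 2 THE BLOCK DIAGONAL PROPERTY BY REFLECTION

We begin with the symmetry of the constraint. A *cut* divides the data as $\mathbf X=[\mathbf U,\mathbf V]$. It determines a sign matrix $\mathbf J=\mathbf I\oplus(-\mathbf I)$ with $\mathbf X\mathbf J=[\mathbf U,-\mathbf V]$. Partitioning $\mathbf Z$ in the same way, we have

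$$\mathbf Z=\begin{bmatrix}\mathbf Z_{11}&\mathbf Z_{12}\\ \mathbf Z_{21}&\mathbf Z_{22}\end{bmatrix},\qquad \mathbf Z^B:=\mathbf Z_{11}\oplus\mathbf Z_{22}=\tfrac12(\mathbf Z+\mathbf J\mathbf Z\mathbf J). \tag{2}$$

The $k-1$ cuts that fall between some $\mathbf X_j$ and $\mathbf X_{j+1}$ are called *subspace cuts*.

**Lemma 1.** *Suppose that the subspaces are independent. At every subspace cut, if $\mathbf Z$ satisfies $\mathbf X\mathbf Z=\mathbf X$, then so do $\mathbf J\mathbf Z\mathbf J$ and $\mathbf Z^B$.*

*Proof.* Bases of the $\mathcal S_i$ are jointly linearly independent, so some linear map $\mathbf T$ fixes the vectors of $\mathcal S_1,\dots,\mathcal S_j$ and negates those of $\mathcal S_{j+1},\dots,\mathcal S_k$. Thus $\mathbf T\mathbf X=\mathbf X\mathbf J$, and

$$\mathbf X\mathbf J\mathbf Z\mathbf J=\mathbf T\mathbf X\mathbf Z\mathbf J=\mathbf T\mathbf X\mathbf J=\mathbf X\mathbf J^2=\mathbf X. \tag{3}$$

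Averaging with $\mathbf X\mathbf Z=\mathbf X$ gives $\mathbf X\mathbf Z^B=\mathbf X$. $\square$

Next we recall the conditions on the objective.

**Definition 1 (EBD conditions [1, Definition 3]).** *Let $\Omega$ be a set of square matrices, possibly of different sizes, and let $\Delta$ be a set of matrices without zero columns. The EBD conditions ask the following of a real-valued $f$, for all nonzero $\mathbf Z\in\Omega$, all $\mathbf X\in\Delta$ of matching size and all cuts $\mathbf X=[\mathbf U,\mathbf V]$:*

*(E1) $f(\mathbf P^\top\mathbf Z\mathbf P,\mathbf X\mathbf P)=f(\mathbf Z,\mathbf X)$ for every permutation matrix $\mathbf P$ with $\mathbf P^\top\mathbf Z\mathbf P\in\Omega$;*

*(E2) $f(\mathbf Z^B,\mathbf X)\le f(\mathbf Z,\mathbf X)$, with equality only when $\mathbf Z^B=\mathbf Z$;*

*(E3) $f(\mathbf Z^B,\mathbf X)=f(\mathbf Z_{11},\mathbf U)+f(\mathbf Z_{22},\mathbf V)$.*

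Three remarks fix the conventions on the domain.

1. As in [1], the definition includes the memberships $\mathbf Z_{11},\mathbf Z_{22},\mathbf Z^B\in\Omega$ for $\mathbf Z\in\Omega$. We assume them throughout.
2. To obtain block optimality, [1] treats the constraint $\mathbf Z\in\Omega$ as separable over the blocks. This means that $\Omega$ is closed under $\oplus$, which we state where it is needed. It holds for every model in [1, Table 1], whose side constraints are a zero diagonal and nonnegativity.
3. The restriction to nonzero $\mathbf Z$ is harmless. We apply the conditions only to matrices that reproduce nonzero data.

**Theorem 1 ([1, Theorem 3], with its implicit hypotheses stated).** *Let $\mathbf X=[\mathbf X_1,\dots,\mathbf X_k]\in\Delta$ come from independent subspaces, and let $\mathbf Z^*$ be an optimal solution of (1). Suppose that one of the following holds.*

*Case I: $f$ satisfies (E2).*

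*Case II: $\mathbf Z^*$ is the only optimal solution, and $f((\mathbf Z^*)^B,\mathbf X)\le f(\mathbf Z^*,\mathbf X)$ at every subspace cut.*

*Then $\mathbf Z^*=\mathbf Z_1^*\oplus\cdots\oplus\mathbf Z_k^*$ with $\mathbf Z_i^*\in\mathbb R^{n_i\times n_i}$. If in addition $f$ satisfies (E3) and $\Omega$ is closed under $\oplus$, then each $\mathbf Z_i^*$ solves*

$$\min_{\mathbf W}\ f(\mathbf W,\mathbf X_i),\quad\text{s.t. }\mathbf X_i=\mathbf X_i\mathbf W,\ \mathbf W\in\Omega. \tag{4}$$

*Proof.* At any subspace cut, $(\mathbf Z^*)^B$ is feasible by Lemma 1 and costs no more than $\mathbf Z^*$, so it is optimal too. Hence it equals $\mathbf Z^*$, by the equality clause of (E2) in Case I and by uniqueness in Case II. Any two groups are separated by a subspace cut, so all off-diagonal blocks of $\mathbf Z^*$ vanish.

For the last claim, replace the block $\mathbf Z_i^*$ of $\mathbf Z^*$ by any $\mathbf W$ feasible for (4). The result is feasible for (1). By (E3) at the at most two cuts bordering $\mathbf X_i$, its cost is $f(\mathbf W,\mathbf X_i)$ plus a term independent of $\mathbf W$. The feasible choice $\mathbf W=\mathbf Z_i^*$ gives $\mathbf Z^*$, so it minimizes this cost. $\square$

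We add some remarks on the scope of the theorem and on its proof.

1. *Strength.* Case I is that of [1], without (E1) and without the assumption $\operatorname{rank}\mathbf X_i=\dim\mathcal S_i$. Condition (E1) matters only for transferring the conclusion to unsorted data. Case II is printed in [1] with only (E1) and uniqueness, although its proof invokes the inequality in (E2). We require that inequality only at $\mathbf Z^*$ and only at subspace cuts. It holds trivially when $\mathbf Z^*$ is block diagonal, so it excludes no instance in which the printed conclusion is true.

2. *What is saved.* The earlier proof is already elementary, but two of its steps disappear. First, identity (3) replaces the $k$-block decomposition and the columnwise intersection argument of [1, Theorem 1]. Second, the EBD conditions concern two blocks, whereas [1] applies them to $k$ blocks. That requires an induction, left implicit there, for membership in $\Omega$, for the inequality with its equality case, and for additivity. Here the conditions are used exactly as defined.

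3. *Unique solutions of symmetric problems.* Suppose that $\Omega$ and $f(\cdot,\mathbf X)$ are invariant under $\mathbf Z\mapsto\mathbf J\mathbf Z\mathbf J$ at each subspace cut. By Lemma 1, a unique solution of (1) satisfies $\mathbf Z^*=\mathbf J\mathbf Z^*\mathbf J$ and is therefore block diagonal. No inequality on $f$ is involved. This covers low-rank representation, the model for which Case II was designed. Indeed, $\min\{\|\mathbf Z\|_*:\mathbf X=\mathbf X\mathbf Z\}$ has exactly one minimizer [6, Theorem 5.1], and $\|\mathbf J\mathbf Z\mathbf J\|_*=\|\mathbf Z\|_*$ because $\mathbf J$ is orthogonal. The nuclear norm inequality for partitioned matrices, used in [1] and [5], is thus unnecessary.

4. *Inexact representation.* The same reflection proves [2, Theorem 3], for which that paper refers to a separate argument. For any $\mathbf Z$, put $\mathbf R=\mathbf X-\mathbf X\mathbf Z$. From $\mathbf T\mathbf X=\mathbf X\mathbf J$ we get
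$$\mathbf X-\mathbf X\mathbf Z^B=\tfrac12(\mathbf R+\mathbf T\mathbf R\mathbf J).$$
If the subspaces are mutually orthogonal, then $\mathbf T$ can be chosen orthogonal, so passing to $\mathbf Z^B$ lengthens no column of the residual. Let the loss $\ell$ be a nondecreasing function of the Euclidean lengths of the columns, let $\lambda>0$, and let $f$ satisfy (E2). Then every minimizer of $\ell(\mathbf X-\mathbf X\mathbf Z)+\lambda f(\mathbf Z,\mathbf X)$ over $\Omega$ satisfies $\mathbf Z=\mathbf Z^B$ at each subspace cut, and is block diagonal.

## 3 THE TWO IMPLICIT HYPOTHESES

The examples in this section play no part in the proof. They show that neither hypothesis made explicit in Theorem 1 can be omitted. In both, $\mathcal S_1$ and $\mathcal S_2$ are the coordinate axes of $\mathbb R^2$.

**Example 1 (permutation invariance and uniqueness are not enough).** Let $\mathbf X_1=[\mathbf e_1,-\mathbf e_1]$ and $\mathbf X_2=[\mathbf e_2]$, let $\Omega$ consist of all square matrices, and put

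$$f(\mathbf Z,\mathbf X)=\sum_{p,q}(z_{pq}^2-2z_{pq}).$$

This function satisfies (E1) and (E3). On $3\times3$ matrices it equals $\|\mathbf Z-\mathbf 1\mathbf 1^\top\|^2-9$. The constraint says that the first row of $\mathbf Z$ minus the second is $(1,-1,0)$, and that the third row is $(0,0,1)$. Minimizing in each column gives $z_{1q}+z_{2q}=2$. The unique solution is therefore

$$\mathbf Z^*=\begin{bmatrix}3/2&1/2&1\\ 1/2&3/2&1\\ 0&0&1\end{bmatrix},$$

which is not block diagonal. So Case II of [1, Theorem 3] is false as printed.

**Example 2 (block optimality needs a separable domain).** Let $\mathbf X_1=[\mathbf e_1,\mathbf e_1]$, $\mathbf X_2=[\mathbf e_2]$ and $f=\|\mathbf Z\|^2$, and let $\Omega$ consist of the square matrices with $\|\mathbf Z\|_0\le3$. Conditions (E1)–(E3) and the memberships in Definition 1 all hold, but $\Omega$ is not closed under $\oplus$.

A feasible $\mathbf Z$ has exactly one nonzero entry in each column, and this entry is $1$. All feasible matrices thus cost $3$, and the identity is optimal. Its first block costs $2$. However,

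$$\mathbf W=\begin{bmatrix}1&1/2\\ 0&1/2\end{bmatrix}$$

is feasible for (4) with $i=1$ and costs $3/2$.

## 4 CONCLUSION AND FUTURE WORKS

For independent subspaces, the solutions of $\mathbf X=\mathbf X\mathbf Z$ are preserved by $k-1$ reflections whose common fixed points are the block diagonal matrices. The EBD theorem follows by comparing an optimal solution with the midpoint between it and its mirror image. For noisy data one can expect only $\mathbf T\mathbf X\approx\mathbf X\mathbf J$. It would be useful to know when this approximate symmetry gives sharp bounds on the coefficients between subspaces.
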